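# One-Pass Partial SVD with an Unknown Shift: Matching Error Bounds for Deterministic Inner-Product Methods on Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zha and Zhang showed that the partial SVD of $A$ can be assembled exactly from those of its column blocks when $A^TA$ is a positive semi-definite matrix of low rank plus a multiple of the identity. We determine what accuracy is possible for an arbitrary spectrum. We consider deterministic one-pass methods, in exact arithmetic, that store linear combinations of the columns and choose them from inner products. For each spectrum we give an explicit spectral-norm error that no such method with $\ell$ stored vectors can improve in the worst case. We then construct one method with $6\ell-2$ stored vectors that never exceeds this error. It needs no estimate of the shift, and its summaries can be merged in any order. It is exact on low-rank-plus-shift matrices, and it satisfies the Frequent Directions bound with twice the storage of that method. Within the class considered, this doubling is necessary.

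## 1. Introduction

Latent semantic indexing, subspace tracking and model reduction all require the leading singular triplets of a matrix $A\in\mathcal R^{m\times n}$ that may be too large to store. The columns are then read once, and only a few vectors of length $m$ are kept. Throughout the paper $\lambda_1\ge\dots\ge\lambda_n\ge0$ are the eigenvalues of $A^TA$, which we call the *spectrum*. We write $\|\cdot\|$ for the spectral norm and $\operatorname{best}_k(A)$ for a rank-$k$ truncated SVD.

Zha and Zhang [15] observed that the trailing singular values of term-document matrices are fairly flat, although they are not small. They modeled this by

$$A^TA=X+\sigma^2I+E,\qquad X\succeq0,\quad \operatorname{rank}(X)\le k. \tag{1.1}$$

For $E=0$ they proved that truncating column blocks to rank $k$ does not change $\operatorname{best}_k(A)$. For two blocks and small $E$ they gave a perturbation bound. On this basis they proposed incremental and divide-and-conquer methods with many blocks. Their work raises a general question: how does the shape of the spectrum determine the accuracy that block-wise computation can reach?

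We answer this question for deterministic *inner-product methods*, defined in Section 2, up to a constant factor in storage. For $\ell\ge1$ and $n\ge2\ell+1$, let $p=\lfloor (n-\ell)/(\ell+1)\rfloor$ and

$$\rho_\ell=\min\Big\{\lambda_1,\ \ \lambda_{\ell+1}+\sum_{i=2}^{p}\big(\lambda_{i\ell+1}-\lambda_{n+2-i}\big)\Big\}. \tag{1.2}$$

We prove two statements.

- For every spectrum, each such method with $\ell$ stored vectors has $\|A-\hat A\|^2\ge\rho_\ell$ on some matrix with that spectrum. This holds even if the method is told the spectrum.
- One such method, with $6\ell-2$ stored vectors and no knowledge of the spectrum, has $\|A-\hat A\|^2\le\rho_\ell$ on every matrix.

In (1.2), $\lambda_{\ell+1}$ is the squared error of $\operatorname{best}_\ell(A)$. The sum is the price of reading $A$ only once. Its terms are nonnegative, and for $p\ge2$ it vanishes exactly when $\lambda_{2\ell+1}=\lambda_n$. Thus the price measures departure from low-rank-plus-shift structure.

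Section 2 reviews earlier work and defines the class of methods. Section 3 presents the new method and analyzes one step of it. Section 4 derives error bounds, including a bound for (1.1) that holds for any number of blocks. Section 5 proves the lower bounds, and Section 6 lists what remains open.

## 2. Block-wise Methods for Partial SVD

The incremental method appends new columns to the current approximation and truncates the result [1, 14, 15]. It works well in practice but can fail badly [2]. Guarantees are available for Gaussian data [3]. For its hierarchical form, Iwen and Ong [9] give bounds that grow with the number of levels.

The standard deterministic method with a guarantee for all inputs is Frequent Directions, due to Liberty [10] and analyzed further in [5]. At each truncation it also shrinks the retained singular values. With $r-1$ stored vectors it produces $B$ such that

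$$\|AA^T-BB^T\|\le\frac1{r-j}\sum_{i>j}\lambda_i,\qquad 0\le j<r. \tag{2.1}$$

Its storage is essentially optimal in the worst case over all matrices [5, 13]. The variants in [2, 11] improve constants or practical behavior, but their bounds also involve the whole trailing sum. For (1.1) with $E=0$ and $j=k$, the right-hand side of (2.1) is $(n-k)\sigma^2/(r-k)$, although plain truncation is exact there. Price and Xun [12] avoid the trailing sum for the leading singular vector, using randomization and a polylogarithmically large ratio $\lambda_1/\lambda_2$.

EXAMPLES. Each of the two classical methods fails on a simple input.

Give rank-$\ell$ truncation $\ell$ orthonormal columns. Follow them, one at a time, by copies of a vector of length $1/2$ orthogonal to them. Every copy is discarded, so the error grows without bound while $\lambda_2=1$.

Next let $a_i=e_i+\sqrt\beta\,e_0$ with $e_0,\dots,e_n$ orthonormal and $8\ell\beta\le1$. Then (1.1) holds with $k=1$ and $E=0$. Apply Frequent Directions to groups of $2\ell$ columns, shrinking by the $(\ell+1)$st squared singular value. An induction with a $2\times2$ eigenproblem shows that each shrinkage equals $1$ and leaves a single vector. That vector has squared length at most $4\ell\beta$, and its squared cosine with $e_0$ is at most $6\ell\beta$. For $\beta=n^{-1/2}$ and $n\to\infty$, it becomes orthogonal to the leading left singular vector.

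The updates of these deterministic methods have a common form. An *inner-product method with $\ell$ stored vectors* starts from $B_0=0\in\mathcal R^{m\times\ell}$. When column $a_\tau$ arrives, it adds the Gram matrix of $[B_{\tau-1},a_\tau]$ to a *record* and sets

$$B_\tau=[B_{\tau-1},a_\tau]\,T_\tau,\qquad T_\tau\in\mathcal R^{(\ell+1)\times\ell}.$$

At the end it returns $\hat A=B_nT$ with $T\in\mathcal R^{\ell\times n}$. The matrices $T_\tau$ and $T$ are arbitrary deterministic functions of the current record. We place no limit on arithmetic or on the size of the record. Block updates are included if buffered columns are counted as stored vectors. Note that

$$B_\tau=AV_\tau,\qquad V_\tau=[V_{\tau-1},e_\tau]\,T_\tau,\qquad V_0=0. \tag{2.2}$$

## 3. A Shift-Invariant Reduction

If $\lambda_n$ were known, one could simulate Frequent Directions on a matrix with Gram matrix $A^TA-\lambda_nI$. But $\lambda_n$ is not known, and one repeated column makes it zero. We therefore need a step that works for all shifts at once, including those larger than $\lambda_n$.

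We keep the accounting idea of [5, 10], in which each loss is charged to many directions. The stored vectors themselves are not shrunk. The charges go into a separate small matrix, with weights that do not depend on the shift.

Fix integers $1\le k<r$ and $b\ge1$. Here $k$ is the target rank, $r$ controls the accuracy, and $b$ is the number of vectors removed in one step. Put

$$q=r+b-1,\qquad d_0=2q+k+b-3 .$$

A *summary* of width $d$ for a set of columns is a triple $(V,B,K)$. The matrix $V\in\mathcal R^{n\times d}$ has orthonormal columns supported on the indices of that set, $B=AV$, and $0\preceq K\preceq I_d$. A single column has the summary $(e_i,a_i,1)$. Summaries of disjoint sets are *merged* by forming

$$\big([V_1,V_2],\ [B_1,B_2],\ \operatorname{diag}(K_1,K_2)\big).$$

A summary of width $d\ge d_0$ may be *reduced* as follows, where $x_+=\max\{x,0\}$.

1. Let $\theta_1\ge\dots\ge\theta_d$ be the eigenvalues of $H=B^TB$. Put $\xi=\theta_q$, $\eta=\theta_{2q-1}$ and $Z=z(H)$, where
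$$z(\theta)=\begin{cases}1,&\theta\le\xi,\\ (\xi-\eta)/(\theta-\eta),&\theta>\xi.\end{cases}$$
2. Write $K=S\operatorname{diag}(\kappa_i)S^T$ and $Z=S\operatorname{diag}(\zeta_i)S^T$ with $S$ nonsingular. Let $\alpha$ be the $b$th smallest of the ratios $\kappa_i/\zeta_i$ with $\zeta_i>0$. Put
$$K'=S\operatorname{diag}\big((\kappa_i-\alpha\zeta_i)_+\big)S^T .$$
3. Choose $W\in\mathcal R^{d\times(d-b)}$ with orthonormal columns whose range contains that of $K'$. Replace the summary by $(VW,\ BW,\ W^TK'W)$.

Step 2 is possible because two positive semi-definite matrices can be diagonalized by one congruence, and $\operatorname{rank}(Z)\ge d-q+1\ge b$. By construction $0\preceq K'\preceq K$, $\operatorname{rank}(K')\le d-b$, and

$$K-K'\preceq\alpha Z,\qquad \operatorname{rank}\big(\alpha Z-(K-K')\big)\le b-1. \tag{3.1}$$

Adding a multiple of the identity to $H$ does not change $Z$.

A *run* is any sequence of merges and reductions that starts from the $n$ single columns and ends with one summary $(V,B,K)$. Its output is

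$$\hat A=BV^T=AVV^T .$$

Runs include the incremental and the divide-and-conquer organizations of [15]. If we reduce whenever possible, each summary has width at most $d_0-1$ before it is merged again. Merging one column at a time then gives an inner-product method. For $b=1$ it has $2r+k-3$ stored vectors.

REMARK. Take $b=r\le m$ and reduce whenever possible. There are at most $n/r$ reductions, each costing $O(mr^2)$ operations under the usual count for dense eigenproblems. The total is $O(mnr)$, as for Frequent Directions. The matrix $V$ is not needed during the run. It can be recovered from the matrices $W$, which occupy $O(nr)$ words.

LEMMA 3.1. *For the $\tau$th reduction of a run, let $R_\tau=V(K-K')V^T$, with $V,K,K'$ as in that reduction. Then the final matrix $V$ satisfies*

$$I-VV^T\preceq\sum_\tau R_\tau\preceq I .$$

*Proof.* The sum of $VKV^T$ over all current summaries is initially $I$. A merge does not change it, and the $\tau$th reduction subtracts $R_\tau$. At the end, therefore, $\sum_\tau R_\tau=I-VKV^T$ with $0\preceq K\preceq I$. □

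For a symmetric matrix $M$, let $\lambda_a(M)$ be its $a$th largest eigenvalue, and put

$$\operatorname{head}_i(M)=\sum_{a\le i}\lambda_a(M),\qquad \operatorname{tail}_j(M)=\sum_{a>j}\lambda_a(M).$$

Both are monotone in the semi-definite order. The first is subadditive and the second is superadditive [8]. The next lemma is the main step of the analysis.

LEMMA 3.2. *Let $s$ be real, and let $A^TA-sI=P-N$ with $P,N\succeq0$. For one reduction put*

$$R=V(K-K')V^T,\qquad M=P^{1/2}RP^{1/2},\qquad \delta=\alpha(\xi-s)_+ .$$

*Then for $0\le j<r$ and $1\le i\le k$,*

$$\operatorname{tail}_j(M)\ge(r-j)\delta,\qquad \operatorname{head}_i(M)\le i\delta+\operatorname{tr}(NR).$$

*Proof.* We proceed in four parts.

1) The symmetric matrix $\Phi=\alpha Z(H-sI)$ has eigenvalues $f_a=\alpha z(\theta_a)(\theta_a-s)$, not necessarily in decreasing order. Put $y=\alpha(s-\eta)_+$. We claim that

- (a) $\sum_a\min\{(f_a)_+,\delta\}\ge q\delta$;
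- (b) $f_a\le\delta+y$ for all $a$;
- (c) if $y>0$, then $f_a\le-y$ for at least $k+b-1$ indices $a$.

For $a\le q$ we have
$$f_a=\alpha(\xi-\eta)+\alpha z(\theta_a)(\eta-s),\qquad 0\le z(\theta_a)\le1,$$
so $f_a$ lies between $\alpha(\xi-\eta)$ and $\alpha(\xi-s)$. For $a\ge q$ we have $f_a=\alpha(\theta_a-s)\le\alpha(\xi-s)$. This proves (b). For (c), take the indices $a\ge2q-1$, of which there are $d-2q+2\ge k+b-1$.

If $s\ge\eta$, then $(f_a)_+\ge\delta$ for all $a\le q$, which gives (a). If $s<\eta$, then
$$f_a\ge\alpha(\xi-\eta)\quad(a<q),\qquad f_q=\delta,\qquad f_a\ge\alpha(\eta-s)\quad(q<a\le2q-1).$$
The two lower bounds are nonnegative and add up to $\delta$, so (a) holds again.

2) Let $F=(\alpha Z)^{1/2}$, with pseudoinverse $F^\dagger$, and put
$$J=\Big(I-F^\dagger\big(\alpha Z-(K-K')\big)F^\dagger\Big)^{1/2}.$$
By (3.1) and $K'\preceq K$, this matrix is well defined and
$$0\preceq J\preceq I,\qquad \operatorname{rank}(I-J)\le b-1,\qquad K-K'=FJ^2F.$$
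Define
$$P_0=FV^TPVF,\quad N_0=FV^TNVF,\quad P_1=JP_0J,\quad N_1=JN_0J.$$
Since $V^T(P-N)V=H-sI$ commutes with $F$, we have $P_0-N_0=\Phi$. Moreover, $M$ and $P_1$ have the same nonzero eigenvalues, and $\operatorname{tr}(N_1)=\operatorname{tr}(NR)$.

3) From $P_0\succeq\Phi$, $P_0\succeq0$ and (a), we get $\sum_a\min\{\lambda_a(P_0),\delta\}\ge q\delta$. Dropping the first $j+b-1$ terms gives
$$\operatorname{tail}_{j+b-1}(P_0)\ge(q-j-b+1)\delta=(r-j)\delta .$$
The matrix $P_1$ has the same eigenvalues as $P_0^{1/2}J^2P_0^{1/2}$, which differs from $P_0$ by a matrix of rank at most $b-1$. Hence $\lambda_a(P_1)\ge\lambda_{a+b-1}(P_0)$, and the first inequality of the lemma follows.

4) Put $\Phi_1=J\Phi J=P_1-N_1$. By (b), $\Phi_1\preceq(\delta+y)J^2\preceq(\delta+y)I$.

Suppose $y>0$. The span of the eigenvectors in (c) meets the null space of $I-J$ in a subspace of dimension at least $k$. On this subspace $x^T\Phi_1x=x^T\Phi x\le-y\|x\|^2$. Therefore
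$$\sum_a(-\lambda_a(\Phi_1))_+\ge ky,$$
which is also true when $y=0$. Since $\lambda_a(P_1)\ge(\lambda_a(\Phi_1))_+$,

$$\begin{aligned}
\operatorname{head}_i(P_1)&=\operatorname{tr}(N_1)+\operatorname{tr}(\Phi_1)-\operatorname{tail}_i(P_1)\\
&\le\operatorname{tr}(N_1)+\sum_{a\le i}(\lambda_a(\Phi_1))_+-\sum_a(-\lambda_a(\Phi_1))_+\\
&\le\operatorname{tr}(N_1)+i(\delta+y)-ky\\
&\le \operatorname{tr}(NR)+i\delta .
\end{aligned}$$

This is the second inequality. □

## 4. Perturbation Analysis

We measure the departure of the spectrum from a level $s$ by its surplus and its deficit,

$$\operatorname{sur}_j(s)=\sum_{i>j}(\lambda_i-s)_+,\qquad \operatorname{def}(s)=\sum_{i=1}^n(s-\lambda_i)_+ .$$

THEOREM 4.1. *Let $A\in\mathcal R^{m\times n}$ with $n>k$, and let $\hat A$ be the output of any run. Then for all $s\ge0$ and $0\le j<r$,*

$$\|A-\hat A\|^2=\|AA^T-BB^T\|\le s+\operatorname{def}(s)+\frac{\operatorname{sur}_j(s)}{r-j}, \tag{4.1}$$

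*and*

$$\|A-\operatorname{best}_k(\hat A)\|_F^2-\|A-\operatorname{best}_k(A)\|_F^2\le 2\operatorname{def}(s)+\frac{k\operatorname{sur}_j(s)}{r-j}. \tag{4.2}$$

*Proof.* Let $P$ and $N$ be the positive and negative parts of $A^TA-sI$. Then $\operatorname{tail}_j(P)=\operatorname{sur}_j(s)$ and $\operatorname{tr}(N)=\operatorname{def}(s)$. Let $M_\tau$ and $\delta_\tau$ be the quantities of Lemma 3.2 for the $\tau$th reduction. Lemma 3.1 gives $\sum_\tau M_\tau\preceq P$, so

$$(r-j)\sum_\tau\delta_\tau\le\sum_\tau\operatorname{tail}_j(M_\tau)\le\operatorname{tail}_j\Big(\sum_\tau M_\tau\Big)\le\operatorname{sur}_j(s).$$

Put $Y=I-VV^T$. For $1\le i\le k$, the two lemmas give

$$\operatorname{head}_i(P^{1/2}YP^{1/2})\le\sum_\tau\big(i\delta_\tau+\operatorname{tr}(NR_\tau)\big)\le\frac{i\operatorname{sur}_j(s)}{r-j}+\operatorname{def}(s). \tag{4.3}$$

We have $A-\hat A=AY$ and $AA^T-BB^T=AYA^T$. Also $YA^TAY\preceq sY+YPY$, and $YPY$ has the same eigenvalues as $P^{1/2}YP^{1/2}$. Thus (4.3) with $i=1$ proves (4.1).

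A reduction leaves at least $d_0-b>k$ columns, so the final $V$ has more than $k$ columns. We have $\operatorname{best}_k(\hat A)=A\hat\Pi$, where $\hat\Pi$ projects onto $k$ leading Ritz vectors of $A^TA$ in the range of $V$. The left-hand side of (4.2) therefore equals

$$\operatorname{head}_k(A^TA)-\operatorname{head}_k(V^TA^TAV)=\operatorname{head}_k(P-N)-\operatorname{head}_k\big(V^T(P-N)V\big).$$

This is at most $\operatorname{head}_k(P)-\operatorname{head}_k(V^TPV)+\operatorname{tr}(N)$. Finally, the splitting $P=P^{1/2}VV^TP^{1/2}+P^{1/2}YP^{1/2}$ gives
$$\operatorname{head}_k(P)-\operatorname{head}_k(V^TPV)\le\operatorname{head}_k(P^{1/2}YP^{1/2}).$$
Now (4.3) with $i=k$ proves (4.2). □

REMARK. At $s=0$, the bound (4.1) is (2.1). For $k=b=1$ it is obtained with $2r-2$ stored vectors. Since the method does not use $s$, we may minimize over $s$ afterwards. The best level has about $(n-j)/(r-j+1)$ eigenvalues below it. It is thus a low quantile of the trailing spectrum, whereas the nearness problems in [15, Theorem 3.1] lead to a mean and a midrange.

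EXAMPLE. Suppose that $\lambda_{k+1},\dots,\lambda_n$ lie in $[\sigma^2,(1+\epsilon)\sigma^2]$, except for $\omega<n-k$ zeros caused, for instance, by repeated documents. Then (4.1) gives
$$\|A-\hat A\|^2\le\sigma^2\Big(1+\omega+\frac{\epsilon n}{r-k}\Big).$$
The bound (2.1) is at least of order $\sigma^2n/r$ when $r,\omega\ll n$, however small $\epsilon$ is. The gain requires $\omega\ll n/r$, so it is mainly relevant for $m\ge n$, the setting of [15].

We now return to (1.1). Let $E=E_+-E_-$ be the splitting of $E$ into its positive and negative parts.

COROLLARY 4.2. *Suppose that (1.1) holds with $n>k$, and put*
$$\Delta=\frac{k}{r-k}\operatorname{tr}(E_+)+2\operatorname{tr}(E_-).$$
*For every run, the left-hand side of (4.2) is at most $\Delta$. If $\lambda_k>\lambda_{k+1}$, then also*

$$\|\operatorname{best}_k(A)-\operatorname{best}_k(\hat A)\|_F^2\le\frac{\lambda_k+\lambda_{k+1}}{\lambda_k-\lambda_{k+1}}\,\Delta .$$

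*Proof.* Weyl's inequalities give $\operatorname{sur}_k(\sigma^2)\le\operatorname{tr}(E_+)$ and $\operatorname{def}(\sigma^2)\le\operatorname{tr}(E_-)$. The first claim follows from (4.2).

Let $v_i$ be the right singular vectors of $A$. Put $\pi_i=v_i^T\hat\Pi v_i$ and
$$x=\sum_{i\le k}\lambda_i(1-\pi_i),\qquad y=\sum_{i>k}\lambda_i\pi_i .$$
The left-hand side of (4.2) is $x-y$, and the squared distance to be bounded is $x+y$. Since $\sum_{i\le k}(1-\pi_i)=\sum_{i>k}\pi_i$, we have $y\le(\lambda_{k+1}/\lambda_k)x$. The second claim follows. □

In particular, the method is exact when $E=0$. The bounds do not depend on the number of blocks or on the order of merging. Next we derive the upper bound announced in the introduction.

THEOREM 4.3. *Let $n\ge2\ell+1$. Take $k=b=1$ and $r=3\ell$, so that $6\ell-2$ stored vectors suffice. Then every run satisfies*
$$\|A-\hat A\|^2\le\rho_\ell .$$
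*Moreover, for every $1\le h<n$,*
$$\|A-\operatorname{best}_h(\hat A)\|^2\le\lambda_{h+1}+\rho_\ell-\lambda_n. \tag{4.4}$$

*Proof.* The definition of $p$ gives $(p+1)\ell\le n-p\le(p+2)\ell$. Use (4.1) with $j=2\ell$ and $s=\lambda_{n-p+1}$. Then
$$\operatorname{def}(s)=\sum_{i=2}^p(s-\lambda_{n+2-i}).$$
Only the indices $2\ell+1,\dots,n-p$ contribute to $\operatorname{sur}_{2\ell}(s)$. They fall into at most $p$ consecutive groups of $\ell$ indices, the last possibly shorter. Each term in the $i$th group is at most $\lambda_{i\ell+1}-s$, and this number is nonnegative for $i\le p$. Hence
$$\|A-\hat A\|^2\le s+\sum_{i=2}^p(s-\lambda_{n+2-i})+\sum_{i=1}^p(\lambda_{i\ell+1}-s).$$
The terms in $s$ cancel, leaving the second expression in (1.2). Also $\|A-\hat A\|^2=\|AY\|^2\le\lambda_1$.

For (4.4), write $\operatorname{best}_h(\hat A)=A\hat\Pi$ with a Ritz projector as before. Put $Y'=VV^T-\hat\Pi$ and $\tilde A=(A^TA-\lambda_nI)^{1/2}$. The first part gives $\|\tilde AY\|^2\le\rho_\ell-\lambda_n$, and interlacing gives $\|\tilde AY'\|^2\le\lambda_{h+1}-\lambda_n$. Since $I-\hat\Pi=Y+Y'$,
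$$\|A(I-\hat\Pi)\|^2\le\lambda_n+\|\tilde AY\|^2+\|\tilde AY'\|^2,$$
which proves (4.4). □

## 5. Lower Bounds

We hide one direction in each of many blocks, each of which looks perfectly flat. Price and Xun [12] plant a common vector in many random blocks to obtain a lower bound for mergeable summaries. Our construction uses the same basic idea, but it must also reproduce a prescribed spectrum exactly. The resulting expression has the form of the block eigenvalue inequality behind Hoffman's coloring bound [6].

We use two classical inverse eigenvalue theorems for real symmetric matrices; see also [8].

- (Horn [7].) If a real vector $\gamma$ majorizes $\mu$, there is a symmetric matrix with eigenvalues $\gamma$ and diagonal $\mu$.
- (Fan and Pall [4].) Let $G_0$ be symmetric of order $n_0\le n$. If $\lambda_i\ge\lambda_i(G_0)\ge\lambda_{i+n-n_0}$ for all $i\le n_0$, then $G_0$ is the leading principal submatrix of a symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

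LEMMA 5.1. *Fix an inner-product method. Let $I_1,\dots,I_t$ be disjoint intervals in $\{1,\dots,n_0\}$, listed from left to right, and let $\tau_i=\max I_i$. Let $D$ be a nonnegative diagonal matrix of order $n_0\le n$ that is constant on each interval. Let $V_\tau$, $\tau\le n_0$, be the matrices (2.2) obtained when the first $n_0$ columns have Gram matrix $D$.*

*Suppose that $x_i$ is a unit vector supported on $I_i$ with $V_{\tau_i}^Tx_i=0$, for each $i$. Suppose also that the first $n_0$ columns of $A$ have Gram matrix*

$$G_0=D+\sum_{i\ne j}c_{ij}x_ix_j^T,\qquad c_{ij}=c_{ji}. \tag{5.1}$$

*Then for every unit vector $w$ in the span of the $x_i$, the method has error at least $\|Aw\|$ on some matrix with the same spectrum as $A$.*

*Proof.* Vectors of length $n_0$ are padded with zeros where necessary. We first show by induction that, up to step $n_0$, the record for $G_0$ equals the record for $D$.

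Suppose the records agree before step $\tau$. If $I_i$ lies after $\tau$, the columns of $[V_{\tau-1},e_\tau]$ are orthogonal to $x_i$ because of their support. If $I_i$ lies before $\tau$, they are orthogonal to $x_i$ by (2.2) and $V_{\tau_i}^Tx_i=0$. So they are orthogonal to all but at most one of the $x_i$. The sum in (5.1) therefore contributes nothing to the next recorded Gram matrix.

Now put $Q=I-2\sum_ix_ix_i^T$. The matrix $AQ$ has the same spectrum as $A$, and its first $n_0$ columns also have Gram matrix $G_0$. Since $QV_{n_0}=V_{n_0}$, the stored vectors after step $n_0$ are the same for $A$ and $AQ$. The remaining columns are also the same, so both inputs give the same output $\hat A$. Finally,
$$(A-\hat A)w-(AQ-\hat A)w=2Aw,$$
so one of the two errors is at least $\|Aw\|$. □

LEMMA 5.2. *Let $n\ge2\ell+1$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. There exist $t\le p$ and a symmetric $t\times t$ matrix $C=(c_{ij})$, with largest eigenvalue $\rho_\ell$ and nonnegative diagonal $\mu_1,\dots,\mu_t$, for which the following holds.*

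*Let $D=\operatorname{diag}(\mu_1I_{\ell+1},\dots,\mu_tI_{\ell+1})$, and let $x_i$ be any unit vector supported on the $i$th block. Then the matrix $G_0$ in (5.1) has a unit eigenvector $w$ in the span of the $x_i$ with eigenvalue $\rho_\ell$. Moreover, $G_0$ is the leading principal submatrix of a symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_n$.*

*Proof.* There are three parts.

1) For $1\le t\le p$ put
$$\beta_t=\lambda_{\ell+1}+\sum_{i=2}^t(\lambda_{i\ell+1}-\lambda_{n+2-i}).$$
Let $t$ be the first index with $\beta_t\ge\rho_\ell$. If $t=1$, put $\mu_1=\lambda_{\ell+1}=\rho_\ell$. Otherwise put $\mu_i=\lambda_{i\ell+1}$ for $i<t$ and $\gamma_i=\lambda_{n+2-i}$ for $2\le i<t$. Since $0<\rho_\ell-\beta_{t-1}\le\lambda_{t\ell+1}-\lambda_{n+2-t}$, we can choose $\gamma_t$ and $\mu_t$ with
$$\lambda_{n+2-t}\le\gamma_t\le\lambda_{t\ell+2}\le\mu_t\le\lambda_{t\ell+1},\qquad \mu_t-\gamma_t=\rho_\ell-\beta_{t-1}.$$

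2) We have $\rho_\ell+\sum_{i\ge2}\gamma_i=\sum_i\mu_i$, and every $\gamma_i$ is at most every $\mu_j$. Hence $(\rho_\ell,\gamma_t,\dots,\gamma_2)$ majorizes $(\mu_1,\dots,\mu_t)$. Horn's theorem gives $C$ with these eigenvalues and this diagonal.

On the span of the $x_i$, the matrix $G_0$ acts as $C$. On the orthogonal complement of $x_i$ in the $i$th block, it acts as $\mu_iI$. Its eigenvalues in nonincreasing order are therefore
$$\rho_\ell,\ \underbrace{\mu_1,\dots,\mu_1}_{\ell},\ \dots,\ \underbrace{\mu_t,\dots,\mu_t}_{\ell},\ \gamma_t,\dots,\gamma_2 .$$

3) Put $n_0=t(\ell+1)$, so that $n-n_0\ge\ell$. We check the Fan–Pall inequalities.

- The first eigenvalue lies in $[\lambda_{\ell+1},\lambda_1]$.
- The value $\mu_i$ occupies positions $(i-1)\ell+2,\dots,i\ell+1$ and lies in $[\lambda_{i\ell+2},\lambda_{i\ell+1}]$.
- The value $\gamma_i$ occupies position $n_0+2-i$ and lies in $[\lambda_{n+2-i},\lambda_{n_0+2-i}]$.

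In each case the eigenvalue in position $a$ lies in $[\lambda_{a+n-n_0},\lambda_a]$, as required. □

THEOREM 5.3. *Let $n\ge2\ell+1$, and fix the spectrum of any $m\times n$ matrix. For every inner-product method with $\ell$ stored vectors, there is $A\in\mathcal R^{m\times n}$ with this spectrum such that*
$$\|A-\hat A\|^2\ge\rho_\ell .$$

*Proof.* Take $C$ and $D$ from Lemma 5.2, and let $V_\tau$ be the matrices that the method produces for $D$. Each block has $\ell+1$ indices, while $V_{\tau_i}$ has only $\ell$ columns. So there is a unit vector $x_i$ on the $i$th block with $V_{\tau_i}^Tx_i=0$.

By Lemma 5.2, the resulting $G_0$ extends to a matrix $G$ with the prescribed eigenvalues. This matrix is positive semi-definite of rank at most $m$, so $G=A^TA$ for some $A\in\mathcal R^{m\times n}$. The vector $w$ of Lemma 5.2 has $\|Aw\|^2=\rho_\ell$, and Lemma 5.1 applies. □

REMARK. Theorem 5.3 gives a converse to the exactness result of [15]. Let $n\ge3\ell+2$ and $\lambda_1>\lambda_{\ell+1}$. Suppose that an inner-product method with $\ell$ stored vectors attains the error of $\operatorname{best}_\ell(A)$ on every matrix with this spectrum. Then $\lambda_{2\ell+1}=\lambda_n$, so $A^TA-\lambda_nI$ has rank at most $2\ell$.

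REMARK. For outputs of rank $h$, the worst-case squared error with $\ell$ stored vectors is at least $\max\{\lambda_{h+1},\rho_\ell\}$. After $\lambda_n$ is subtracted from both, (4.4) is within a factor two of this bound.

EXAMPLE. The deficit in Corollary 4.2 is not multiplied by a factor that decreases with storage, and this is unavoidable. Let $k\le\ell$ and $1\le\omega<p$. Take $k$ eigenvalues of size at least $(\omega+1)\sigma^2$, take $\omega$ zeros, and let the rest equal $\sigma^2$. Then (1.1) holds with $\|E\|=\sigma^2$ and $\operatorname{tr}(E_-)=\omega\sigma^2$, and $\rho_\ell=(\omega+1)\sigma^2$.

On the matrix of Theorem 5.3, Weyl's inequalities show that an output of rank at most $k$ has squared Frobenius error at least $\rho_\ell+\sum_{i\ge k+2}\lambda_i$. This exceeds the optimum by $\omega\sigma^2=\operatorname{tr}(E_-)$. In particular, with many blocks the excess cannot be bounded in terms of $k$ and $\|E\|$ alone.

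When the groups are compressed separately, as in divide-and-conquer, randomization changes little.

THEOREM 5.4. *Let $g\ge\ell$ and $n\ge2g+1$. Divide the columns into consecutive groups $A_i$ of size $g+1$, the last possibly smaller. Suppose that each $A_i$ is replaced by $A_iV_i$, where $V_i$ has $\ell$ columns and depends only on $A_i^TA_i$ and on shared random numbers. Let $\hat A$ be any measurable function of the compressed groups, the matrices $A_i^TA_i$ and the random numbers. Then for the spectrum of any $m\times n$ matrix, there is $A$ with that spectrum such that*

$$\mathbb E\|A-\hat A\|^2-\lambda_n\ge\Big(1-\frac{\ell}{g+1}\Big)(\rho_g-\lambda_n).$$

*Proof.* Apply Lemma 5.2 with $g$ in place of $\ell$ and arbitrary $x_i$. This gives a matrix $A_0$ with the prescribed spectrum and a vector $w$. Put $A=A_0Q$, where $Q=\operatorname{diag}(Q_1,\dots,Q_t,I)$ and the $Q_i$ are independent Haar orthogonal matrices of order $g+1$.

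The Gram matrices of the groups do not depend on $Q$. After conditioning on the method's random numbers, the $V_i$ are therefore fixed. Let $Y$ project onto the vectors that are supported on the first $t$ groups and are orthogonal to the range of $V_i$ within each group.

The matrices $A$ and $A(I-2Y)$ have the same distribution and give the same output. By convexity, $\mathbb E\|A-\hat A\|^2\ge\mathbb E\|AY\|^2$. On the first $t$ groups, $A^TA-\lambda_nI$ is positive semi-definite with eigenpair $(\rho_g-\lambda_n,\,Q^Tw)$. Since $Y\ne0$, it follows that
$$\|AY\|^2\ge\lambda_n+(\rho_g-\lambda_n)\|YQ^Tw\|^2 .$$
Haar invariance gives $\mathbb E\|YQ^Tw\|^2\ge1-\ell/(g+1)$. Now average over the method's random numbers and fix a $Q$ that attains at least the mean. □

Finally, the doubling of storage relative to Frequent Directions cannot be reduced by even one vector.

THEOREM 5.5. *Let $r\ge2$ and $m\ge n=2r(r-1)$. Suppose that an inner-product method with $\ell$ stored vectors satisfies*

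1. *$\|A-\hat A\|^2\le\lambda_n$ whenever $\lambda_r=\lambda_n$, and*
2. *$\|A-\hat A\|^2\le\|A\|_F^2/r$ for every $A$.*

*Then $\ell\ge2r-2$. The method of Section 3 with $k=b=1$ satisfies both conditions with $\ell=2r-2$.*

*Proof.* The last claim is (4.1) with $(s,j)=(\lambda_n,r-1)$ and with $(s,j)=(0,0)$.

For the lower bound, run the method on a matrix $A_0$ with Gram matrix $D=\operatorname{diag}(2I_{r-1},I_{n-r+1})$. Let $y$ be a unit vector in the range of $A_0$ that is orthogonal to the range of $B_n$. Condition 1 gives $\|A_0^Ty\|\le1$, which forces $y$ to be orthogonal to the first $r-1$ columns. These columns therefore lie in the range of $B_n$.

Since $A_0$ has full column rank, $e_1,\dots,e_{r-1}$ lie in the range of $V_n$. By (2.2), they lie in the range of $V_\tau$ for every $\tau\ge r-1$.

Suppose $\ell\le2r-3$. For these $\tau$, the rows of $V_\tau$ after the first $r-1$ then have rank at most $r-2$. Divide the corresponding indices into $t=2r-1$ intervals of length $r-1$. Each interval supports a unit vector $x_i$ with $V_{\tau_i}^Tx_i=0$.

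Take all $c_{ij}=1$ in (5.1), with $n_0=n$. Then $G_0\succeq0$, so $G_0=A^TA$ for some $A$, and $w=t^{-1/2}\sum_ix_i$ has $\|Aw\|^2=t$. By Lemma 5.1, the squared error is at least $2r-1$ on a matrix whose squared Frobenius norm is
$$\operatorname{tr}(D)=(2r+1)(r-1)<r(2r-1).$$
This contradicts condition 2. □

## 6. Concluding Remarks

For deterministic inner-product methods, (1.2) gives the worst-case squared spectral error on every spectrum, up to a factor six in storage. Its excess over the error of the truncated SVD depends only on differences of eigenvalues. One shift-invariant method attains this error, whether it is organized incrementally or by divide-and-conquer.

Several questions remain. We have not optimized the factor six, and we have not obtained a spectrum-by-spectrum match for the Frobenius bound (4.2). The lower bounds do not cover methods that use the coordinates of the columns in other ways, or randomized sequential methods such as that of [12]. All results assume exact arithmetic. A rounding error analysis and experiments on term-document matrices are still to be done.
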